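# How Far from Connected Can the Decision Regions of Pyramidal Networks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Phung showed that pyramidal networks with ReLU, sigmoid, tanh, softplus or ELU activations have connected decision regions under restrictive conditions on the weights. We determine what happens when such conditions are relaxed. If at most $r$ hidden neurons feed more than one hidden neuron, every decision region has the homotopy type of a polyhedron in $\mathbb R^r$, and all these types occur. For the last four activations, adding $r$ arbitrarily small weights to a pair of diagonal layers already produces them all. If only the pyramidal shape is kept, the homology groups of decision regions in $\mathbb R^d$ are exactly those of polyhedra in $\mathbb R^{d-1}$. This gives a torsion obstruction for narrow networks and shows that their homology groups obey no further restriction. For the last four activations we also classify the finite-type decision boundaries in $\mathbb R^3$: they can be knotted in any way, but they cannot have a handle.

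## 1. Introduction

Deep classifiers are used throughout vision, language and speech, yet the sets they can assign to a class are only partly understood. Three theoretical questions bear on this: how wide a network must be, how much topology its decision regions can carry, and when those regions are connected.

On the first question, wide shallow networks are universal approximators (Pinkus, 1999), while monotone networks of width at most the input dimension $d$ are not (Hanin & Sellke, 2017; Johnson, 2019). The decision regions of such narrow networks have no bounded components (Beise et al., 2021; Grigsby & Lindsey, 2022). Recently, Ren and Lim (2026) proved that they cannot separate manifolds with nonzero linking number. These are necessary conditions, and they do not say which regions occur.

On the second question, Bianchini and Scarselli (2014) and Ergen and Grillo (2024) showed that Betti numbers can grow exponentially with depth. The latter construction uses width at least $2d$.

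The third question was studied by Nguyen et al. (2018). They proved connectivity for pyramidal networks with increasing bijective activations, gave a counterexample for ReLU, and left sigmoid, softplus and ELU open for deep networks. Le and Phung (2019) obtained connectivity for these activations by restricting the weights. For square matrices their condition allows each neuron to feed only one hidden neuron.

We ask how far this can be improved. We allow $r$ neurons to feed several hidden neurons, and then remove the restriction altogether.

1. **Branching.** With $r$ such neurons, the homotopy types of decision regions are exactly those of polyhedra in $\mathbb R^r$ (Theorems 8 and 13). Thus $r=0$ forces contractibility, and a single extra weight can destroy connectivity.
2. **Width.** Without a bound on $r$, the possible homology groups are exactly those of polyhedra in $\mathbb R^{d-1}$, even with two classes (Theorems 9 and 16, Corollary 17).
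3. **Dimension three.** For sigmoid, tanh, softplus and ELU, a surface of finite type in $\mathbb R^3$ is a decision boundary, up to ambient homeomorphism, exactly when it has genus zero and no closed component (Theorem 19).

Our examples also refute the necessary and sufficient condition stated by Le and Phung (Corollary 18).

## 2. Related Background

### 2.1 Feedforward Neural Networks

A network with widths $n_0=d,n_1,\dots,n_L=M$, where $L,M\ge2$, is given by
$$f_0(x)=x,\qquad f_k=\hat\sigma_k(W_kf_{k-1}+b_k)\quad(1\le k<L),\qquad f_L=W_Lf_{L-1}+b_L .$$
Here $\hat\sigma_k$ applies a continuous nondecreasing function $\sigma_k$ to each coordinate. In a *$\sigma$-network*, every $\sigma_k$ equals $\sigma$.

**Definition 1 (Pyramidal network, branching neuron).** A network is *pyramidal* if $d\ge n_1\ge\dots\ge n_{L-1}$ and $W_1,\dots,W_{L-1}$ have full rank. A neuron in a layer $1\le k\le L-2$ is *branching* if its column in $W_{k+1}$ has at least two nonzero entries.

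The matrices $W_1$ and $W_L$ play no part in the count of branching neurons.

### 2.2 Activation Functions

The *standard* activations are ReLU, sigmoid, tanh, softplus and ELU. We call the last four *curved*.

Since $\tanh z=2\,\mathrm{sigmoid}(2z)-1$, sigmoid and tanh networks differ only in their biases and in positive scalar factors of their matrices. We therefore treat tanh as sigmoid. Adding a constant to ELU changes only biases, so we also assume $\inf\sigma=0$. We use the following properties.

- The closed range $J=\mathrm{cl}\,\sigma(\mathbb R)$ is $[0,1]$ or $[0,\infty)$. In the second case $\sigma(z)\ge z$.
- The function $\sigma$ is Lipschitz, and $\sigma,\sigma'$ decay at least exponentially at $-\infty$.
- A curved $\sigma$ is strictly increasing. On $(-\infty,0)$ it is smooth and non-polynomial, with $\sigma',\sigma''>0$.

### 2.3 Mapping Functions

A *polyhedron* is a finite union of closed simplices, and $\simeq$ denotes homotopy equivalence. A set or map is *tame* if it is first-order definable from real constants, $+,\times,<$ and $\exp$. The standard activations and leaky ReLU are tame. This structure is o-minimal (Wilkie, 1996), so the triangulation and triviality theorems apply.

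**Proposition 2** (van den Dries, 1998, Chapters 8 and 9). *A compact tame subset of $\mathbb R^n$ is homeomorphic to a polyhedron in $\mathbb R^n$. If $g:A\to\mathbb R$ is continuous and tame, then $\{g\le c\}$ is a deformation retract of $A$ for all large $c$.*

The next statement is the Vietoris theorem of Smale (1957) combined with Whitehead's theorem. Triangulability supplies the local contractibility it requires.

**Proposition 3.** *A continuous tame surjection between compact tame sets is a homotopy equivalence if all its fibers are contractible.*

### 2.4 Connectivity of Decision Regions

**Definition 4 (Decision region).** Fix a class $m$. For a vector $y$ in the last hidden layer put $o=W_Ly+b_L$ and $\mu(y)=\min_{j\ne m}(o_m-o_j)$. The decision region is
$$C_m=\{x\in\mathbb R^d:\mu(f_{L-1}(x))>0\}.$$
For two classes, the *decision boundary* is the set on which the two outputs agree.

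Note that $\mu$ is concave. We write $\tilde H_q$, $q\ge0$, for reduced integral homology.

**Definition 5 (Type $n$).** A sequence of abelian groups $(A_q)_{q\ge0}$ has *type $n$* if $A_q=0$ for $q\ge n$ and $A_q$ is torsion-free for $q\ge n-2$. A space has type $n$ if its reduced homology does.

Polyhedra in $\mathbb R^n$ have type $n$ by Alexander duality (Hatcher, 2002, Section 3.3). So do open subsets of $\mathbb R^n$, since they are exhausted by polyhedra.

Our starting point is the square case of the following result.

**Theorem 6** (Le & Phung, 2019, Theorem 24). *Let $\sigma$ be curved, let $W_1$ be invertible, and let each of $W_2,\dots,W_{L-1}$ be a positive diagonal matrix times a permutation matrix. Then every decision region of the $\sigma$-network is connected.*

Their statement also constrains $W_L$, but their argument does not use this. Theorem 6 follows from the case $r=0$ of Theorem 8 below.

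## 3. Main Theoretical Results

### 3.1 Notations

A *box* is a product of compact intervals, possibly degenerate. On a cube $Q$, the norm $\|h\|_{\rm Lip}$ is the supremum of $|h|$ plus the Lipschitz constant of $h$. A smooth function is *regular on $Q$* if $0$ is a regular value of its restriction to each open face of $Q$, including the interior.

Let $X\subset\mathbb R^r$ be a nonempty polyhedron with $r\ge1$. A *model* of $X$ is a smooth function $g:\mathbb R^r\to\mathbb R$ such that $0$ is a regular value, $\{g>0\}\simeq X$, and $g=-1$ outside $[1/4,3/4]^r$. To obtain one, rescale $X$ and take a defining function of a smooth regular neighborhood (Hirsch, 1962).

### 3.2 Theoretical Results

We first prove the two obstructions and then show that both are exact.

Le and Phung follow the image of a rectangle through the layers. We also keep track of the fibers. Call a map *elementary* if it applies continuous nondecreasing tame functions coordinatewise, or if it is affine and its matrix has at most one nonzero entry in each column.

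**Lemma 7.** *Let $G$ be a composition of elementary maps, $B$ a box and $P$ a closed convex tame set. Then $B\cap G^{-1}(P)$ is empty or contractible.*

*Proof.* The output coordinates of an elementary map depend on disjoint sets of input coordinates. Hence it maps a box onto a box. Its fibers in that box are convex.

The set $G(B)\cap P$ is therefore convex. Pull it back to $B$ through the intermediate boxes, one map at a time. By Proposition 3, no step changes the homotopy type. ∎

To handle branching, we fix the values of the branching neurons. This resembles cutset conditioning in graphical models (Pearl, 1988).

**Theorem 8.** *Suppose that the activations are tame, $W_1$ has rank $n_1$, and at most $r$ neurons are branching. Then every nonempty decision region is homotopy equivalent to a polyhedron in $\mathbb R^r$.*

The depth, the later widths and ranks, the signs of the weights and the number of classes are unrestricted.

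*Proof.* We may assume that exactly $r$ neurons branch. Put $u=W_1x+b_1$ and write $f_{L-1}(x)=\Phi(u)$. Since $W_1$ is onto, $C_m$ is homeomorphic to $C\times\mathbb R^{d-n_1}$, where $C=\{u:\mu(\Phi(u))>0\}$.

Apply Proposition 2 on $C$ to the function $\max\{\|u\|_\infty,\,1/\mu(\Phi(u))\}$. For large $c$ we obtain
$$C\simeq K:=B\cap\Phi^{-1}(P),\qquad B=[-c,c]^{n_1},\quad P=\{\mu\ge1/c\}.$$
The set $P$ is closed and convex.

Let $\beta(u)\in\mathbb R^r$ list the outputs of the branching neurons. Fix $t\in\mathbb R^r$ and modify the network as follows. The $i$-th branching neuron sends the constant $t_i$ along all its original outgoing edges. The value it actually computes is copied, unchanged, to the end of the network.

The modified network computes a map $G_t=(\Phi_t,\beta_t)$, consisting of its last hidden layer and the $r$ copies. The constants are absorbed into biases, so every variable is now used at most once in the next layer. Thus $G_t$ is a composition of elementary maps.

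The two networks agree in layer $1$. If they agree in layer $k$, and the branching neurons there take their prescribed values $t_i$, then they agree in layer $k+1$. By induction, $\beta(u)=t$ if and only if $\beta_t(u)=t$, and in that case $\Phi(u)=\Phi_t(u)$. Hence
$$K\cap\beta^{-1}(t)=B\cap G_t^{-1}(P\times\{t\}).$$
By Lemma 7, all fibers of $\beta:K\to\beta(K)$ are contractible. Proposition 3 gives $K\simeq\beta(K)$, and Proposition 2 triangulates $\beta(K)$ in $\mathbb R^r$. ∎

The second obstruction depends only on the width. Its reduction to injective networks follows Johnson (2019) and Beise et al. (2021).

**Theorem 9.** *If all hidden widths are at most $d$, every decision region has type $d-1$. No rank or tameness assumption is needed.*

*Proof.* We claim that for every nonempty compact $K\subset C_m$ there is a set $C'$ of type $d-1$ with $K\subset C'\subset C_m$.

Pad all hidden layers to width $d$ with zero weights. Choose an open ball $V\supset K$ and $\gamma>0$ with $\mu\circ f_{L-1}\ge2\gamma$ on $K$. Perturb the hidden matrices to invertible ones, and replace each $\sigma_k(z)$ by $\sigma_k(z)+\delta z$ with $\delta>0$. For small perturbations, the new hidden map $\Psi:\mathbb R^d\to\mathbb R^d$ satisfies
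$$|\mu\circ\Psi-\mu\circ f_{L-1}|<\gamma\quad\text{on }V.$$
Put $P=\{\mu>\gamma\}$ and $C'=V\cap\Psi^{-1}(P)$. Then $K\subset C'\subset C_m$.

The map $\Psi$ is continuous and injective. By invariance of domain, $\Psi(V)$ is open and contractible, and $C'$ is homeomorphic to $\Psi(V)\cap P$. Since $P$ is open and convex, the Mayer–Vietoris sequence gives
$$\tilde H_q(C')\cong\tilde H_{q+1}\big(\Psi(V)\cup P\big).$$
The union is open in $\mathbb R^d$, so it has type $d$. This proves the claim.

Now let $z$ be a reduced $q$-cycle in $C_m$. If $q\ge d-1$, choose $K$ to contain its support. If $q\ge d-3$ and $kz=\partial w$ in $C_m$ for some $k\ge1$, choose $K$ to contain the supports of $z$ and $w$. In both cases $z$ bounds in $C'$, hence in $C_m$. ∎

The vanishing of $\tilde H_{d-1}$ is essentially the known unboundedness obstruction. The torsion statement is, to our knowledge, new. For example, the projective plane embeds in $\mathbb R^4$, but no network on $\mathbb R^4$ with hidden widths at most four has a decision region of that homotopy type.

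We turn to the constructions, which need three preliminary lemmas.

**Lemma 10.** *If $\sigma$ is standard and $U$ is relatively open in $J^d$, then $\hat\sigma^{-1}(U)\simeq U$.*

*Proof.* For curved $\sigma$, the preimage is homeomorphic to $U\cap\operatorname{int}J^d$. This is the interior of the topological manifold with boundary $U$, so it is homotopy equivalent to $U$. For ReLU, $\hat\sigma$ is constant on each segment $[x,\hat\sigma(x)]$, as observed by Le and Phung (2019, Lemma 26). These segments give a deformation retraction onto $U$. ∎

**Lemma 11.** *Let $g$ be regular on a cube $Q$. If $\|h-g\|_{\rm Lip}$ is small enough, some homeomorphism of $Q$ carries the positive, zero and negative sets of $h$ to those of $g$.*

*Proof.* Let $Z=Q\cap\{g=0\}$. At each point of $Z$ there is a direction, parallel to the open face containing that point, in which $g$ has positive derivative. A partition of unity and a rescaling give a vector field near $Z$ that is tangent to all faces and along which $g$ has derivative $1$.

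For small $\gamma>0$, its flow identifies $Q\cap\{|g|\le\gamma\}$ with $Z\times[-\gamma,\gamma]$. If $\|h-g\|_{\rm Lip}$ is small, then $h$ has the sign of $g$ where $|g|\ge\gamma$, and $h$ increases strictly along each flow line. Its zero set is therefore the graph of a continuous function $Z\to(-\gamma,\gamma)$. Slide this graph onto $Z\times\{0\}$, keeping the ends of the flow lines fixed. ∎

**Lemma 12.** *Let $\sigma$ be standard and let $X\subset\mathbb R^r$ be a nonempty polyhedron, $r\ge1$. There is a function*
$$h(t)=c_0+\sum_{i=1}^Nc_i\,\sigma(a_i\cdot t+b_i),\qquad c_1,\dots,c_N\ne0,$$
*such that $\{t\in J^r:h(t)>0\}$ lies in $[0,1]^r$ and is homotopy equivalent to $X$.*

*Proof.* Let $g$ be a model of $X$. On $[0,1]^r$ it is a $C^1$ limit of polynomials, and polynomials are linear combinations of powers $(a\cdot t)^k$. So we need to approximate $z^k$ on an interval in the Lipschitz norm.

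For ReLU, use piecewise linear interpolation. For curved $\sigma$, use the classical argument in Pinkus (1999): choose $b<0$ with $\sigma^{(k)}(b)\ne0$. The $k$-th difference quotients of $\lambda\mapsto\sigma(\lambda z+b)$ at $0$ converge in $C^1$ to $\sigma^{(k)}(b)z^k$.

This gives $h_0$ of the required form, as close to $g$ as we wish. If $J=[0,1]$, Lemma 11 finishes the proof. Otherwise put $h=h_0-p_\lambda$, where
$$p_\lambda(t)=\sum_{j=1}^r\sigma\big(\lambda(t_j-7/8)\big).$$
On $[0,4/5]^r$ we have $\|p_\lambda\|_{\rm Lip}\to0$ as $\lambda\to\infty$. On the rest of $[0,1]^r$ we have $h\le h_0<0$. On $J^r\setminus[0,1]^r$ we have $p_\lambda(t)\ge\lambda\|t\|_\infty/8$, while $h_0$ grows at most linearly. For large $\lambda$, therefore, $h<0$ on $J^r\setminus[0,4/5]^r$, and Lemma 11 applies on $[0,4/5]^r$. ∎

We can now show that Theorem 8 is exact with two hidden layers. One hidden layer cannot suffice, since it has no branching neurons.

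**Theorem 13.** *Let $r\ge1$.*

*(i) Let $\sigma$ be standard. Every nonempty polyhedron in $\mathbb R^r$ is homotopy equivalent to a decision region of a two-class pyramidal $\sigma$-network with two hidden layers and at most $r$ branching neurons.*

*(ii) Let $\sigma$ be curved and $d=r+1$. For every sufficiently small $\varepsilon>0$, fix two hidden layers by*
$$W_1=I,\quad b_1=0,\qquad W_2=I+\varepsilon\,e_d(e_1+\dots+e_r)^{\mathsf T},\quad b_2=(-2,\dots,-2)^{\mathsf T},$$
*in the normalization of Section 2.2. Then every nonempty polyhedron in $\mathbb R^r$ is homotopy equivalent to $C_1$ for some output layer.*

*Proof.* Call the polyhedron $X$.

(i) Take $h$ from Lemma 12, and put $d=r+N$, $W_1=I$ and $b_1=0$. Write the output of the first layer as $(t,s)\in J^r\times J^N$. Use $N$ neurons in the second layer, and let the two outputs be $0$ and
$$F(t,s)=c_0+\sum_{i=1}^Nc_i\,\sigma\big(a_i\cdot t+b_i-\operatorname{sgn}(c_i)s_i\big).$$
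The matrix $W_2$ has rank $N$, and only the $r$ neurons in $t$ can branch. The function $F$ is nonincreasing in each $s_i$, and $F(t,0)=h(t)$. Shrinking $s$ to $0$ is thus a deformation retraction of $\{F>0\}\subset J^d$ onto $\{h>0\}\times\{0\}$. Apply Lemma 10.

(ii) Write the output of the first layer as $(t,s)\in J^r\times J$. The second layer outputs
$$p_i=\sigma(t_i-2),\qquad y=\sigma\Big(s+\varepsilon\sum_it_i-2\Big).$$
The map $t\mapsto p$ is a homeomorphism from $[0,1]^r$ onto $Q=[\sigma(-2),\sigma(-1)]^r$. At $s=0$ we have
$$y=H(p):=\sigma(z),\qquad z=\varepsilon\sum_i\big(\sigma^{-1}(p_i)+2\big)-2 .$$
With $v_i=(\sigma^{-1})'(p_i)$, the Hessian of $H$ is
$$\varepsilon\,\sigma'(z)\operatorname{diag}\big((\sigma^{-1})''(p_i)\big)+\varepsilon^2\sigma''(z)\,vv^{\mathsf T}.$$
Since $(\sigma^{-1})''<0$ on $[\sigma(-2),\sigma(-1)]$, this is negative definite on $Q$ for all small $\varepsilon$. The required size of $\varepsilon$ does not depend on $X$.

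Transfer a model $g$ of $X$ affinely from $[0,1]^r$ to $Q$. Choose $\theta>0$ so small that $H+\theta g$ is strongly concave on $Q$. Let $\ell_j$ be its tangent affine functions at the points of a grid of mesh $\delta$, and put $c=\min_j\ell_j$. By strong concavity, a tangent attaining the minimum at $p$ is based within $O(\delta)$ of $p$. Hence
$$\|(c-H)/\theta-g\|_{\rm Lip}\to0\qquad(\delta\to0).$$

Let the first output be $0$, and let the others be the functions $y-\ell_j(p)$ and $p_i-\sigma(-1)$. Then $C_1=\hat\sigma^{-1}(U)$, where
$$U=\{(t,s)\in J^d:\ t_i<1\text{ for all }i,\ \ y<c(p)\}.$$
For small $\delta$ we have $c<H$ on $\partial Q$. Shrinking $s$ to $0$ therefore retracts $U$ onto a copy of $\{p\in Q:H(p)<c(p)\}$. Lemmas 10 and 11 give $C_1\simeq X$. ∎

At $\varepsilon=0$ the layers in (ii) satisfy Theorem 6. The number of classes in (ii) depends on $X$, but two classes suffice to break connectivity. Take $r=1$ and let $c$ be an affine function slightly above a chord of $H$. The region $\{y<c(p)\}$ has points near both ends of the chord and none over its midpoint. So **Theorem 6 fails after one zero weight is made positive, however slightly.**

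We next show that Theorem 9 is exact with two classes. For ReLU we use the max-min strings of Hanin and Sellke (2017). Their uniform approximation does not control homotopy type, so we need an exact substitute.

**Lemma 14.** *Let $A$ and $B$ be maxima of finitely many affine functions, let $Q$ be a cube, and suppose $U=Q\cap\{A<B\}$ is nonempty. There are $\tau_1<\dots<\tau_n$ such that*
$$Z=\bigcup_{k=1}^n\big(Q\cap\{A<\tau_k<B\}\big)\simeq U.$$

*Proof.* Triangulate $Q$ so that $A$ and $B$ are affine on each simplex. For a closed simplex $S$ meeting $U$, the set $S\cap U$ is convex. The set
$$I_S=\bigcup_{t\in S\cap U}\big(A(t),B(t)\big)$$
is open and is the projection of a bounded convex set, so it is a bounded open interval. We arrange, for every such $S$, that:

(∗) Some $\tau_k$ lies in $I_S$. Whenever $\tau_k,\tau_{k+1}\in I_S$, some $t\in S$ satisfies $A(t)<\tau_k<\tau_{k+1}<B(t)$.

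Let $E$ be the finite set of endpoints of the intervals $I_S$. Choose $\gamma>0$ smaller than a third of every gap in $E$. Require also that, whenever $e\in E\cap I_S$, the segment $[e-\gamma,e+\gamma]$ lies in $(A(t),B(t))$ for some $t\in S$.

For consecutive $e<e'$ in $E$, the segment $[e+\gamma,e'-\gamma]$ is either disjoint from $I_S$ or covered by the intervals $(A(t),B(t))$ with $t\in S\cap U$. Put a grid on this segment, including its endpoints, with mesh below the Lebesgue numbers of these finitely many covers. All these grid points together satisfy (∗).

Now $S\cap Z$ is the union of the convex, relatively open sets $Z_k=S\cap\{A<\tau_k<B\}$ with $\tau_k\in I_S$. Each $Z_{k+1}$ after the first meets the union of its predecessors exactly in $Z_k\cap Z_{k+1}$. This intersection is convex, and nonempty by (∗). By induction, $S\cap Z$ is contractible.

The sets $U$ and $Z$ are open in $Q$, so they have triangulations in which their intersections with the simplices $S$ are subcomplexes. These two covers have the same nerve, and all their nonempty intersections are contractible. The nerve theorem (Björner, 1995, Theorem 10.6) gives $Z\simeq U$. ∎

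For curved activations we approximate embeddings. Hwang (2023) proved uniform approximation of diffeomorphisms at width $d$ for leaky ReLU. We need curved activations and $C^1$ convergence. The Lie bracket method below is classical; see Andersén and Lempert (1992) and, for networks, Cuchiero et al. (2020).

A *block* is a composition of invertible affine maps of $\mathbb R^d$ and copies of $\hat\sigma$. All blocks below are smooth near the compact sets on which they are used.

**Lemma 15.** *Let $\sigma$ be curved, $d\ge2$, and let $\psi$ be a smooth embedding into $\mathbb R^d$ of a neighborhood of a cube $Q\subset\mathbb R^d$. Then $\psi$ is a limit of blocks in $C^1(Q)$.*

*Proof.* Let $\mathcal V$ be the set of polynomial vector fields $V$ such that, on every closed ball, there are blocks
$$T_\delta=\mathrm{id}+\delta V+O(\delta^2)\quad\text{in }C^1$$
for all small $\delta$ of either sign. Composition and rescaling show that $\mathcal V$ is a vector space. It contains the affine fields and is invariant under invertible linear changes of coordinates.

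For $V\in\mathcal V$, the blocks $(T_{a/n})^n$ converge in $C^1$ to the time-$a$ flow of $V$ on every compact set where that flow exists. This is the convergence of Euler's method for the differential equation and its variational equation.

We show that $\mathcal V$ contains every polynomial field. Taylor expansion gives
$$\varphi_\delta(z):=\frac{\sigma(-1+\delta z)-\sigma(-1)}{\delta\,\sigma'(-1)}=z+\kappa\delta z^2+O(\delta^2),\qquad\kappa>0 .$$
Applying $\varphi_\delta$ to the first coordinate and $\varphi_{\delta^2}$ to the others shows $x_1^2\partial_1\in\mathcal V$.

Suppose $x_1^k\partial_1\in\mathcal V$ with $k\ge2$. Then $\ell(x)^kv\in\mathcal V$ for every linear form $\ell$ and vector $v$ with $\ell(v)\ne0$. These fields span all homogeneous fields of degree $k$.

The case $k=2$ gives $x_1^2\partial_2\in\mathcal V$. Its flow $S_a(x)=x+ax_1^2e_2$ is therefore a $C^1$ limit of blocks on every ball. For $Y\in\mathcal V$, conjugate its blocks $T_\delta$ by $S_a$, and then replace $S_{\pm a}$ by sufficiently close blocks. This shows $(DS_a)^{-1}\,Y\circ S_a\in\mathcal V$.

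That field is polynomial in $a$. Its linear coefficient, the bracket $[x_1^2\partial_2,Y]$, thus lies in $\mathcal V$. The identity
$$\big[x_1^2\partial_2,\ x_1^{k-1}x_2\,\partial_1+x_1^{k-2}x_2^2\,\partial_2\big]=x_1^{k+1}\partial_1$$
completes the induction on $k$.

Finally, after composing with affine maps we may assume $0\in Q$, $\psi(0)=0$ and $D\psi(0)=I$. The maps $\psi(sx)/s$ form a smooth isotopy from the identity at $s=0$ to $\psi$ at $s=1$. By isotopy extension, on $Q$ this is the flow of a compactly supported time-dependent field.

Approximate that field in $C^2$ on a large ball, uniformly in time, by fields that are polynomial in space and piecewise constant in time. Their time-one maps converge to $\psi$ in $C^1(Q)$ by Grönwall's inequality. Each of those maps is a limit of blocks. ∎

For curved $\sigma$, the function $\sigma(-\sigma(z))$ maps $\mathbb R$ homeomorphically onto a bounded open interval. So there is a block $\rho$ that maps $\mathbb R^d$ homeomorphically onto $(0,1)^d$.

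**Theorem 16.** *Let $\sigma$ be standard and $d\ge2$. Every nonempty polyhedron $X\subset\mathbb R^{d-1}$ is homotopy equivalent to a decision region of a two-class $\sigma$-network whose hidden matrices are all invertible and of size $d\times d$.*

*Proof.* First let $\sigma$ be curved, and let $g$ be a model of $X$. Approximate $\psi(t,y)=(t,g(t)-y)$ on $[0,1]^d$ by a block, using Lemma 15. Let $F$ be the last coordinate of that block, and take the outputs $(F\circ\rho,0)$.

Then $C_1$ is homeomorphic to the interior of the manifold with boundary $[0,1]^d\cap\{F>0\}$. For a close approximation, $F$ decreases in $y$. Hence $C_1\simeq\{t\in[0,1]^{d-1}:F(t,0)>0\}$, which is homotopy equivalent to $X$ by Lemma 11.

Now let $\sigma$ be ReLU. Separate the positive and negative terms of the function in Lemma 12 to write $h=B-A$, with $A,B$ as in Lemma 14. Apply that lemma on $[0,1]^{d-1}$, obtaining $Z\simeq X$. Define
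$$R_0=0,\qquad R_k=\min\{\tau_k-A,\ \max\{B-\tau_k,\ R_{k-1}\}\}.$$
By induction, $\{R_k>0\}=\bigcup_{i\le k}\{A<\tau_i<B\}$. Since $h\le0$ on $J^{d-1}\setminus[0,1]^{d-1}$, we get $J^{d-1}\cap\{R_n>0\}=Z$.

Let the first layer output $(t,y)=\hat\sigma(x)$. The value $R_n(t)$ is obtained by finitely many updates of $y$ with affine functions $\ell$, of the two forms
$$\max\{y,\ell(t)\}=\ell(t)+\sigma(y-\ell(t)),\qquad\min\{y,\ell(t)\}=\ell(t)-\sigma(\ell(t)-y).$$
The first update is $\min\{y,0\}=0$. Since $\hat\sigma(t)=t$, each update is one ReLU layer between invertible affine maps of $\mathbb R^d$. With outputs $(R_n,0)$ we have $C_1=\hat\sigma^{-1}(Z\times J)\simeq X$ by Lemma 10. ∎

The obstructions and constructions now combine into a classification.

**Corollary 17.** *Let $\sigma$ be standard and $d\ge2$. A sequence $(A_q)$ is the reduced homology of a nonempty decision region of a pyramidal $\sigma$-network on $\mathbb R^d$ if and only if all $A_q$ are finitely generated, $A_0$ is free, and the sequence has type $d-1$. Two classes suffice.*

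*If $\sigma$ is curved and at most $r$ neurons may branch, the same characterization holds with type $\min\{r,d-1\}$, allowing any number of classes.*

*Proof.* Necessity follows from Theorems 8 and 9. Type $0$ is realized by a constant classifier. By Theorems 16 and 13(ii), ignoring surplus inputs where needed, it remains to realize each such sequence of type $n\ge1$ by a polyhedron in $\mathbb R^n$.

For a summand $\mathbb Z$ in degree $1\le q\le n-1$, use a $q$-sphere. For a summand $\mathbb Z/k$ in degree $1\le q\le n-3$, start with
$$\{(z^k,(1-|z|)z):|z|\le1\}\subset\mathbb C^2.$$
This is a disc attached to a circle with degree $k$. Its $(q-1)$-fold suspension lies in $\mathbb R^{q+3}$ and has the required homology.

Place these pieces, together with one point, in disjoint parallel slabs. Join a rightmost point of each to a leftmost point of the next by a segment. Then add $\operatorname{rank}A_0$ isolated points and apply Proposition 2. ∎

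For pyramidal networks with any fixed standard activation, the exact minimum resources are therefore as follows.

| Feature of a decision region | Branching neurons | Input dimension |
|---|---|---|
| Disconnected | $1$ | $2$ |
| $\tilde H_q\ne0$ | $q+1$ | $q+2$ |
| Torsion in $\tilde H_q$, $q\ge1$ | $q+3$ | $q+4$ |

Le and Phung (2019, Theorem 18) state that, for curved activations, $C_m$ is open and connected if and only if $f_L(\mathbb R^d)\cap D_m$ is. Here $D_m=\{o:o_m>o_j\text{ for all }j\ne m\}$. Their argument uses a lemma on affine preimages that can fail on nonconvex domains. In fact this output set says very little about $C_m$.

**Corollary 18.** *For every curved $\sigma$ and every nonempty polyhedron $X$, there is a two-class pyramidal $\sigma$-network with $C_1\simeq X$ whose output range meets $D_1$ in an open convex set.*

*Proof.* Take the network of Theorem 16, with outputs $(F\circ\rho,0)$. The function $F\circ\rho$ is a coordinate of an open embedding, so its range is an open interval $I$.

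Add one input with its own chain of hidden neurons. The last output of this chain ranges over an open interval $I'$. Add it to both outputs of the network. The decision region becomes $C_1\times\mathbb R$, and the output range meets $D_1$ in an invertible linear image of $(I\cap(0,\infty))\times I'$. ∎

In dimension three we can also determine how the decision boundary may be embedded. By a *surface of finite type* we mean the interior of a nonempty compact smooth surface $\Sigma\subset Q=[0,1]^3$ with $\partial\Sigma=\Sigma\cap\partial Q$. We require $\Sigma$ to meet $\partial Q$ transversally and only inside the bottom face. Every neatly embedded compact surface in a $3$-ball can be put in this position.

**Theorem 19.** *Let $\sigma$ be curved and let $\Sigma$ be as above. The following are equivalent.*

*(i) Some homeomorphism $\mathbb R^3\to\operatorname{int}Q$ carries the decision boundary of a two-class pyramidal $\sigma$-network onto $\Sigma\setminus\partial\Sigma$.*

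*(ii) Every component of $\Sigma$ has genus zero and nonempty boundary.*

*Proof.* Assume (i). Complete each hidden matrix to an invertible square matrix, and carry the added coordinates unchanged through later layers. This extends $f_{L-1}$ to a continuous injection $\mathbb R^3\to\mathbb R^3$, which is an open embedding.

The difference of the two outputs is an affine function of this embedding. It is nonconstant because the decision boundary is a surface. So the boundary is homeomorphic to an open subset of a plane. Such a set has no compact component and no handle, which gives (ii).

Assume (ii). The circles of $\partial\Sigma$ bound discs in the plane $x_3=0$. Push these discs into the lower half-space, inner ones less deeply, so that they become disjoint. Attach them smoothly to $\Sigma$. By (ii), the result is a family of disjoint spheres, each meeting $\{x_3<0\}$.

If there are several spheres, join two of them by a generic arc in $\{x_3<0\}$. Some subarc joins two distinct spheres and has interior disjoint from all of them. Connect those two by a thin tube along the subarc. Repeating this gives a single smooth sphere $S$ with $S\cap Q=\Sigma$.

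By Alexander's theorem, every smooth $2$-sphere in $S^3=\mathbb R^3\cup\{\infty\}$ is carried to $\{x_3=0\}\cup\{\infty\}$ by a diffeomorphism. Composing with a Möbius map, we may assume that the point sent to $\infty$ lies in $S\setminus Q$. Near $Q$ we obtain an embedding $\psi$ whose third coordinate is regular on $Q$ and vanishes there exactly on $\Sigma$.

Approximate $\psi$ by a block using Lemma 15, and let $F$ be its third coordinate. By Lemma 11, the network with outputs $(F\circ\rho,0)$ satisfies (i). ∎

Take $\Sigma$ to be the annulus around a knotted arc. Then every smooth knot complement in $S^3$ is homeomorphic to a decision region of a width-three network. The trefoil group is not free, whereas planar polyhedra have free fundamental groups. So Theorem 9 cannot be strengthened to say that every region has the *homotopy type* of a polyhedron in $\mathbb R^{d-1}$.

## 4. Conclusion

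Earlier work gave conditions under which pyramidal networks have connected decision regions. We have shown that the square-matrix condition of Le and Phung lies at the bottom of an exact hierarchy, in which $r$ branching neurons give the homotopy types of polyhedra in $\mathbb R^r$. In homology, the pyramidal shape alone costs exactly one dimension. Two problems remain open: to classify the homotopy types available at width $d\ge4$ with unrestricted branching, and to find the depth needed in Theorems 16 and 19.

## References

- Andersén, E. and Lempert, L. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 110, 1992.
- Beise, H.-P., Dias Da Cruz, S., and Schröder, U. On decision regions of narrow deep neural networks. *Neural Networks*, 140, 2021.
- Bianchini, M. and Scarselli, F. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.*, 25, 2014.
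- Björner, A. Topological methods. In *Handbook of Combinatorics*, 1995.
- Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2, 2020.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Ergen, E. and Grillo, M. Topological expressivity of ReLU neural networks. *COLT*, 2024.
- Grigsby, J. E. and Lindsey, K. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.*, 6, 2022.
- Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- Hatcher, A. *Algebraic Topology*. Cambridge University Press, 2002.
- Hirsch, M. W. Smooth regular neighborhoods. *Ann. of Math.*, 76, 1962.
- Hwang, G. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
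- Johnson, J. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
- Le, T. and Phung, D. When can neural networks learn connected decision regions? arXiv:1901.08710, 2019.
- Nguyen, Q., Mukkamala, M. C., and Hein, M. Neural networks should be wide enough to learn disconnected decision regions. *ICML*, 2018.
- Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.
- Ren, J. and Lim, L.-H. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- Smale, S. A Vietoris mapping theorem for homotopy. *Proc. Amer. Math. Soc.*, 8, 1957.
- Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
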